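# ASYMPTOTIC EXPANSIONS FOR U-STATISTICS IN HILBERT SPACE WITHOUT CRAMÉR'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sums of lattice vectors in a Hilbert space, no smooth function of the radius approximates the probabilities of centred balls to better than order $1/n$. We show that for U-statistics this barrier is exceptional. Let $U_n$ be a Hilbert space valued U-statistic of degree $m$ whose kernel has all moments. Suppose that the covariance operator of its linear part has infinite rank, and that a cubic form determined by the kernel is not divisible by the quadratic form of the linear part. Then the Edgeworth expansion on balls is valid through the term of order $1/n$, with remainder $O(n^{-51/50})$. If the first nonzero Hoeffding component has order $r\ge1$ and the forms determined by the kernel have infinite strength, the expansion is valid with remainder $O(n^{-(2m-r)+\varepsilon})$. The exponent $2m-r$ is best possible, and $\varepsilon$ can be omitted when $r=m$. No smoothness or nonlattice condition is imposed on the observations.

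**Key words.** U-statistic, Hilbert space, Edgeworth expansion, Cramér's condition, degenerate kernel, strength of a form, sample covariance operator

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with a common law $P$, defined on a $\sigma$-field which we may take to be countably generated. Let $\Phi$ be a nonzero symmetric kernel of $m$ arguments with values in a separable real Hilbert space $H$. Throughout the paper
$$\mathbf E\Phi(X_1,\dots,X_m)=0,\qquad \mathbf E\|\Phi(X_1,\dots,X_m)\|^p<\infty\quad\text{for all }p<\infty. \tag{1}$$
The corresponding U-statistic and its Hoeffding decomposition are
$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}\Phi(X_{i_1},\dots,X_{i_m})=\sum_{j=r}^m\binom mj\binom nj^{-1}\sum_{i_1<\dots<i_j}g_j(X_{i_1},\dots,X_{i_j}). \tag{2}$$
The kernels $g_j$ are *canonical*, that is, they have mean zero in each argument, and $g_r\neq0$. The sequence $n^{r/2}U_n$ converges in law to the $r$-fold Wiener–Itô integral $Y$ of $\binom mr g_r$ (see [14]). If $r=1$, then $Y$ is Gaussian with covariance operator $m^2V$, where $V$ is the covariance operator of $g_1(X_1)$. For $a\in H$ put
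$$T_n=\|n^{r/2}U_n-a\|^2,\qquad \Delta_n(a)=\sup_x\big|\mathbf P\{T_n<x\}-\mathbf P\{\|Y-a\|^2<x\}\big|.$$

For $m=2$, $r=1$ and $V$ of large rank, Korolyuk and Borovskikh showed that $\Delta_n(0)=o(n^{-1/2})$; see [14]. Borovskikh, Puri and Sazonov [6] bounded $\Delta_n(a)$ by $n^{-1/2}$ times an explicit function of $\|a\|$, the third moment of $\Phi$, and the trace and nine eigenvalues of $V$. Chakraborty and Das [7] recently obtained the rate $n^{-1/8}$ on centred balls using only two eigenvalues.

More is known for sums, that is, for $m=1$. Götze [8] obtained an expansion with remainder $O(n^{-1+\varepsilon})$. Bentkus and Götze [1], [2] removed the $\varepsilon$, and Götze and Zaitsev [11] did so in every finite dimension from five on. For sums this is the end of the matter unless one adds a condition of Cramér's type or a nonlattice condition, because for integer vectors the law of $\|n^{1/2}U_n\|^2$ has atoms of order $1/n$.

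Most of the work in [6] goes into bounding the inner product of the linear and the quadratic part of (2), which enters there as an error term. Here we show that this term is useful: it destroys the lattice effect. If $V$ has infinite rank, the Edgeworth expansion is valid beyond the order $1/n$, however discrete the observations are, unless the kernel satisfies one explicit algebraic identity (Theorem 1). Under rank conditions that hold for generic kernels, the expansion is valid up to $n^{-(2m-r)+\varepsilon}$, for every degree and every order of degeneracy (Theorem 2). In the setting of [6] this is $n^{-3+\varepsilon}$. In contrast with [6], we require all moments and our constants are not explicit.

The closest earlier work is that of Götze [9], [10], who obtained remainders $O(n^{-k/2+\varepsilon})$ for functionals with a sufficiently nondegenerate $k$th derivative. The case $k=2r$, $\varepsilon>0$ of Theorem 2 is of this type. For $r=1$ the limiting functional is quadratic, and it yields only $n^{-1+\varepsilon}$. Bickel, Götze and van Zwet [4] used the second Hoeffding component of a real U-statistic to control high frequencies, but kept Cramér's condition.

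We use the symmetrization inequality of [8], Bergström's identity [3], and a theorem of Kazhdan and Ziegler [13] on forms of high strength. From [1], [2] we take the idea of bounding a product of two values of a characteristic function. Our version of it (Lemma 7) is proved by extrapolating in the number of observations shared by two samples. In Theorem 1 it is applied to a different function defining the same event, chosen so that its cubic part cannot cancel its quadratic part.

## 2. The theorems

Let $K$ be the space of real functions in $L^2(P)$ with mean zero, with inner product $\langle\cdot,\cdot\rangle$. For $u\in K$ put
$$G_j(u)=\binom mj\mathbf E\,g_j(X_1,\dots,X_j)u(X_1)\cdots u(X_j).$$
Define forms (homogeneous polynomials) $\Pi_k$ of degree $k$ on $K$ by
$$\Big\|\mathbf E\,\Phi(X_1,\dots,X_m)\prod_{i=1}^m\big(1+u(X_i)\big)\Big\|^2=\Big\|\sum_{j=r}^mG_j(u)\Big\|^2=\sum_{k=2r}^{2m}\Pi_k(u). \tag{3}$$
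For $r=1$ we have $\Pi_2=\|G_1\|^2$ and $\Pi_3=2(G_1,G_2)$.

The *strength* of a form in finitely many variables is the least $s$ for which it equals $A_1B_1+\dots+A_sB_s$ with forms $A_i,B_i$ of positive degree. A form on $K$ has *infinite strength* if the strengths of its restrictions to finite-dimensional subspaces are unbounded. For $r=1$, the form $\Pi_2$ has infinite strength exactly when $V$ has infinite rank.

The characteristic function $\varphi_n(t)=\mathbf Ee^{itT_n}$ has an asymptotic expansion $\sum_{j\ge0}n^{-j/2}\widehat F_j(t)$ for each $t$ (Lemma 1). If $\Pi_{2r}$ has infinite strength, we shall see that $\widehat F_j$ is the Fourier–Stieltjes transform of a function $F_j$ with $F_j(-\infty)=0$ whose derivative is a Schwartz function. Here $F_0$ is the distribution function of $\|Y-a\|^2$. If $a=0$ or $r$ is even, then $F_j=0$ for odd $j$. Put
$$R_{n,s}(a)=\sup_x\Big|\mathbf P\{T_n<x\}-\sum_{j<s}n^{-j/2}F_j(x)\Big|.$$

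**THEOREM 1.** *Assume (1), and let $r=1$, $m\geq2$ and $V$ have infinite rank. Suppose that there is no $v\in K$ such that $\Pi_3(u)=\langle v,u\rangle\,\Pi_2(u)$ for all $u\in K$. Then, for every $a\in H$,*
$$R_{n,3}(a)=O(n^{-51/50}).$$

**THEOREM 2.** *Assume (1). Let $2r=k_0<k_1<\dots<k_l=k\le2m$, where $l\ge0$ and $k_{i+1}<2k_i$ for all $i<l$. Suppose that all the forms $\Pi_{k_i}$ have infinite strength. Then, for every $a\in H$ and $\varepsilon>0$,*
$$R_{n,2(k-r)}(a)=O(n^{-(k-r)+\varepsilon}).$$
*If $r=m$ and $\Pi_{2m}$ has infinite strength, then $R_{n,2m}(a)=O(n^{-m})$.*

The theorems immediately give the leading term of the error in the limit theorem, in the degenerate case as well.

**COROLLARY 1.** *Let the conditions of Theorem 1 hold, or let (1) hold with $r\ge2$ and $\Pi_{2r}$ of infinite strength. Then $\Delta_n(a)=n^{-1/2}\sup|F_1|+O(n^{-1})$. If moreover $a=0$ or $r$ is even, then*
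$$\Delta_n(a)=n^{-1}\sup|F_2|+O(n^{-51/50}).$$

For the sample covariance operator the algebraic conditions hold automatically.

**COROLLARY 2.** *Let $X_1$ take values in a separable Hilbert space, have all moments, and not be concentrated on a finite-dimensional subspace. Let $\Sigma$ be its covariance operator and $\widehat\Sigma_n=(n-1)^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. Then, in the Hilbert–Schmidt norm, for every $\varepsilon>0$,*
$$\sup_x\big|\mathbf P\{n\|\widehat\Sigma_n-\Sigma\|^2<x\}-F_0(x)-n^{-1}F_2(x)\big|=O(n^{-2+\varepsilon}).$$

In Section 4 we prove Corollary 2 and show the following.

- Corollary 2 becomes false if the true mean is used in place of $\bar X$.
- When $K$ and $H$ are infinite-dimensional, Theorem 2 applies with $k=2m$ to a generic kernel. The resulting exponent $2m-r$ cannot be increased.
- The condition on $\Pi_3$ in Theorem 1 cannot be dropped, and $k_{i+1}<2k_i$ cannot be weakened to $k_{i+1}\le2k_i$.
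- The exponent $51/50$ cannot be raised above $7/6$.

We do not know the best exponent in Theorem 1, nor whether $\varepsilon$ can be removed from Theorem 2 when $r<m$.

## 3. Proof of the theorems

Constants $c,C$ may depend on $P$, $\Phi$, $a$ and on parameters declared fixed, and $n$ is large. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. For a random variable or a kernel, $Z=O_*(b)$ means that $\|Z\|_p\le C_pb$ for every finite $p$. For a random kernel the norm is taken over both its arguments and its randomness.

Let $Z_A$, $|A|=k$, be $H$-valued functions of the independent variables indexed by $A$, with mean zero in each variable. Applying Burkholder's inequality $k$ times gives
$$\Big\|\sum_AZ_A\Big\|_p^2\le C\sum_A\|Z_A\|_p^2,\qquad p\ge2. \tag{4}$$

For a canonical kernel $h$ of order $k$ put $I_k(h)=n^{-k/2}\sum h(X_{i_1},\dots,X_{i_k})$, the sum being over ordered tuples of distinct indices not exceeding $n$. With $\nu=n^{-1/2}$, formula (2) reads
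$$n^{r/2}U_n=\sum_{j=r}^mc_j(\nu)I_j(g_j),\qquad c_j(\nu)=\binom mj\nu^{j-r}\prod_{i<j}(1-i\nu^2)^{-1}. \tag{5}$$
We identify a real canonical kernel $h$ with the multilinear form $h[u_1,\dots,u_k]=\mathbf E\,h(X_1,\dots,X_k)\prod u_i(X_i)$ on $K$. The symmetric kernel of $\Pi_k$ is denoted by $\pi_k$. It has all moments.

**LEMMA 1.** *There are functions $\widehat F_j$ such that, for every $s\geq1$,*
$$\Big|\varphi_n(t)-\sum_{j<s}n^{-j/2}\widehat F_j(t)\Big|\le Cn^{-s/2}|t|(1+|t|)^{3s-1}. \tag{6}$$
*They are smooth, and all their derivatives grow at most polynomially. If $a=0$ or $r$ is even, they vanish for odd $j$.*

*Proof.* Consider finitely many independent *sources* $\xi_i$ with real weights $w_i$. Each source is either an observation or an isonormal Gaussian process on $K$. Let $\xi^{(k)}$ act on $k$ arguments of a canonical kernel as follows. For a Gaussian source it is the $k$-fold Wiener–Itô integral. For an observation it is substitution if $k=1$, and zero if $k\geq2$. Put
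$$W=\sum_jc_j(\nu)\sum_{k_1+k_2+\dots=j}\frac{j!}{k_1!\,k_2!\cdots}\Big(\bigotimes_iw_i^{k_i}\xi_i^{(k_i)}\Big)g_j .$$
For $n$ observations of weight $\nu$ this is (5). Two Gaussian sources of weights $w,w'$ may be replaced by one of weight $(w^2+w'^2)^{1/2}$ without changing the law of $W$. By (4) and the equivalence of moments in a Wiener chaos, $W$ and its derivatives of any fixed order in $\nu$ and the weights are $O_*(1)$. This is uniform in the number of sources, provided $\sum w_i^2\le2$.

Write $A^lB^{l'}$ for $\mathbf E\exp(it\|W-a\|^2)$ with $l$ observations and $l'$ Gaussian sources, all of weight $\nu$. Extend this notation linearly to polynomials in $A,B$. Bergström's identity is
$$A^n=\sum_{p<s}\binom np(A-B)^pB^{n-p}+\sum_{l=0}^{n-s}\binom{n-1-l}{s-1}(A-B)^sA^lB^{n-s-l}.$$

Give each factor $A-B$ its own weight $w_i$. The resulting function vanishes at $w_i=0$ together with its first two derivatives in $w_i$. Indeed, $\xi^{(1)}$ and $\xi^{(2)}$ are centred, and $\xi^{(1)}$ has the same covariance for both kinds of source. By Taylor's formula in these weights, each product $(A-B)^sA^lB^{n-s-l}$ is at most $C\nu^{3s}|t|(1+|t|)^{3s-1}$ in modulus. The coefficients in the second sum add up to $\binom ns$, so that sum satisfies the bound in (6).

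In the $p$th term of the first sum, merge the last $n-p$ sources into one of weight $(1-p\nu^2)^{1/2}$. Then $(A-B)^pB^{n-p}=D_p(\nu)$, where $D_p$ is a smooth function near zero and $D_p(\nu)=O(|\nu|^{3p})$. Its $i$th derivative is bounded by $C|t|(1+|t|)^{i-1}$ for $i\ge1$. Since $\binom np=\nu^{-2p}\prod_{i<p}(1-i\nu^2)/p!$, expanding $D_p$ with remainder of order $s+2p$ proves (6).

Each coefficient is a finite sum of terms $t^i\,\mathbf EZe^{it\|Y-a\|^2}$, where $Z$ has all moments. This gives the smoothness. Finally, Gaussian sources are symmetric, so replacing $\nu$ by $-\nu$ replaces $W$ in law by $(-1)^rW$. Hence $D_p$ is even if $a=0$ or $r$ is even. ∎

**LEMMA 2.** *We have $T_n=\sum_{k=0}^{2m}I_k(h_k)$ with symmetric canonical kernels $h_k=O_*(1)$, and*
$$h_k=n^{r-k/2}\big(\pi_k+O_*(n^{-1/2})\big),\qquad 2r\le k\le2m. \tag{7}$$
*If $r=m$, then $h_{2m}$ is $\pi_{2m}$ times a scalar tending to $1$.*

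*Proof.* Let $f,g=O_*(1)$ be canonical. In the product $(I_i(f),I_j(g))$, disjoint tuples contribute $I_{i+j}$ of the symmetrized kernel $(f,g)$.

For tuples sharing $b\ge1$ indices, take the Hoeffding decomposition in the shared variables. A term in which $b'\le b$ of them are integrated out is canonical of order $k=i+j-b-b'<i+j$. Summing over the $b'$ free indices, we obtain $I_k(h)$ with $h=O_*(n^{(b'-b)/2})=O_*(1)$.

Apply this to (5). The pairs with $i+j=k$ give the main term of (7), and those with $i+j>k$ are smaller by a factor $n^{-1/2}$. The contribution of $-2(a,n^{r/2}U_n)$ to $h_k$ is $O_*(n^{(r-k)/2})$, which is absorbed in the error. ∎

We shall often fix the observations with indices greater than some $l$. Let $S=\sum_{j\le D}I_j(h_j)$ with symmetric canonical $h_j$, and put $\rho=(l/n)^{1/2}$. Then
$$S=\sum_jl^{-j/2}\sum_{i_1,\dots,i_j\le l}\rho^jh_j^*(X_{i_1},\dots,X_{i_j}),\qquad h_j^*=h_j+\sum_{i\ge1}\binom{i+j}iI_i^*(h_{i+j}). \tag{8}$$
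Here the indices are distinct, and $I_i^*$ is $I_i$ applied to $i$ of the arguments using only indices greater than $l$. By (4), $I_i^*$ preserves bounds of the form $O_*(b)$.

Repeated use of the Cauchy–Schwarz inequality gives the symmetrization inequality
$$|\mathbf Ee^{if(Z_1,\dots,Z_k)}|^{2^k}\le\mathbf Ee^{i\nabla_1\cdots\nabla_kf} \tag{9}$$
for independent $Z_1,\dots,Z_k$ and real $f$. The operator $\nabla_j$ subtracts the value obtained on replacing $Z_j$ by an independent copy.

For a real Hilbert–Schmidt $k$-linear form $q$, $k\geq2$, and independent isonormal processes $\gamma_j$, put
$$\beta(q)=\mathbf Ee^{iq[\gamma_1,\dots,\gamma_k]}=\mathbf E\exp\big(-\tfrac12\|q[\,\cdot\,,\gamma_2,\dots,\gamma_k]\|^2\big).$$
We write $s_d(q)$ for the $d$th singular value of a bilinear form.

**LEMMA 3.** (a) *Composing an argument of $q$ with a linear contraction does not decrease $\beta(q)$.*

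(b) *For unit vectors $e_j$ and $0<\delta<1$ we have $\beta(q)\le C_\delta|q[e_1,\dots,e_k]|^{\delta-1}$. If $k=2$, then $\beta(q)\le s_d(q)^{-d}$.*

(c) *We have $\beta(q)\beta(q')\le\beta(q+q')^{2^{-k}}$. In particular, $\beta(q)\le2\beta(q_0)^{2^{-k}}$ if $\|q-q_0\|_2\le1$.*

(d) *If $\pi$ is symmetric and $\pi[u,\dots,u]$ has infinite strength, then $\beta(\lambda\pi)=O(|\lambda|^{-N})$ for every $N$.*

*Proof.* Part (a) follows from the second formula for $\beta$, which may be written for any of the arguments.

For (b), project on the lines spanned by the $e_j$, and use $e^{-x^2/2}\le C|x|^{\delta-1}$. For $k=2$ we have $\beta(q)=\prod_j(1+s_j(q)^2)^{-1/2}$.

For (c), evaluate $q$ at $(\gamma_j+\gamma_j')/\sqrt2$ and $q'$ at the independent processes $(\gamma_j-\gamma_j')/\sqrt2$. Fix the $\gamma'_j$ and apply (9) to the sum of the two values. Its mixed difference has the law of $(q+q')[\gamma_1,\dots,\gamma_k]$. The second assertion follows because $\beta(q')\ge1-\|q'\|_2^2/2$.

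For (d) we use the following theorem of Kazhdan and Ziegler [13] (see also [5]). *For all $k\geq2$ and $D$ there is $s$ such that every complex form of degree $k$ whose strength over $\mathbb C$ exceeds $s$ is turned into $z_1^k+\dots+z_D^k$ by a linear substitution.*

Taking real parts shows that the strength of a real form is at most twice its strength over $\mathbb C$. So for every $D$ there are a finite-dimensional $E\subset K$ and a linear map $\mathbb C^D\to E\otimes\mathbb C$ that turns $\pi$ into $\sum_{i\le D}z_{1i}\cdots z_{ki}$.

On $E\otimes\mathbb C=E\oplus E$, the form $\operatorname{Re}\pi$ is a sum of $2^{k-1}$ forms, each equal to $\pm\pi|_E$ composed with coordinate projections. By (a) and (c), $\beta(\lambda\pi)\le\beta(\lambda\operatorname{Re}\pi)^{\alpha}$, where $\alpha>0$ depends only on $k$. By (a), independence and (b),
$$\beta(\lambda\operatorname{Re}\pi)\le\beta\big(c\lambda\operatorname{Re}(z_1\cdots z_k)\big)^D\le C|\lambda|^{-D/2}.$$
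Since $D$ is arbitrary, (d) follows. ∎

**LEMMA 4.** *Let $B_1,\dots,B_k$ be disjoint blocks of $M$ indices, and let $q$ be a real canonical kernel. Let $f$ be the sum of $\sum_{i_j\in B_j}q(X_{i_1},\dots,X_{i_k})$ and of real terms each of which does not involve one of the blocks. Then, for $p\ge2$,*
$$|\mathbf Ee^{if}|^{2^k}\le\beta(M^{k/2}q)+C_pM\big(M^{(k-1)/2}\|q\|_p\big)^p.$$

*Proof.* By (9), the left side is at most $\mathbf Ee^{iq[z_1,\dots,z_k]}$, where $z_j(u)=\sum_{i\in B_j}(u(X_i)-u(X_i'))$ and the $X_i'$ are independent copies. We have $\cos x\le1-x^2/4+|x|^p$, and $\min(1,e^{y-x})\le e^{-x}+y$ for $x,y\ge0$. Hence, for $u\in K$,
$$\mathbf Ee^{iz_j(u)}=|\mathbf Ee^{iu(X_1)}|^{2M}\le e^{-M\|u\|_2^2/2}+2^pM\|u\|_p^p=\mathbf Ee^{i\sqrt M\gamma_j(u)}+2^pM\|u\|_p^p .$$
Use this to replace the $z_j$ by $\sqrt M\gamma_j$ one at a time. At each step $u$ is $q$ with its other arguments filled, and (4) gives $\mathbf E\|u\|_p^p\le C(M^{(k-1)/2}\|q\|_p)^p$. ∎

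**LEMMA 5.** *Fix $k\geq2$, $D$ and $\delta>0$. Let $n^\delta\le l\le n$ and*
$$f=\sum_{j=0}^Dl^{-j/2}\sum_{i_1,\dots,i_j\le l}q_j(X_{i_1},\dots,X_{i_j}),$$
*with distinct indices. Here the $q_j$ are real symmetric canonical kernels, possibly random but independent of $X_1,\dots,X_l$. Suppose that*
$$q_k=O_*(l^{1/2}n^{-\delta}),\qquad q_j=O_*(n^{-\delta})\quad(j>k).$$
*Then for every $N$ there are $c\in(0,1]$ and $C$ such that $|\mathbf Ee^{if}|\le C(\mathbf E\beta(cq_k))^{2^{-k}}+Cn^{-N}$.*

*Proof.* Take an integer $L\ge N/\delta$. Split $\{1,\dots,l\}$ into $DL+k$ blocks of size $M=\lfloor l/(DL+k)\rfloor$ and a leftover set. Let $R$ be the part of $f$ with $j>k$. Sorting its terms by the blocks that contain their indices, we write $R$ as a sum of a bounded number of variables. Each of them is $O_*(n^{-\delta})$ and involves at most $D$ blocks.

Replace $e^{iR}$ by its Taylor polynomial of degree $L-1$, at a cost of $Cn^{-N}$, and multiply out. We obtain a bounded number of terms $\mathbf EZe^{i(f-R)}$, where $Z=O_*(1)$ and $Z$ does not involve some $k$ of the blocks.

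Condition on everything outside those $k$ blocks and apply Lemma 4 with $q=k!\,l^{-k/2}q_k$. Its error term has mean at most $C_pn^{1-\delta p}$. Hölder's inequality and Lemma 3(a) finish the proof. ∎

**LEMMA 6.** *Let $S=\sum_{j\le D}I_j(h_j)$. Suppose that, for some $k\geq2$ and $b=b_n>0$,*
$$h_k=b\big(\pi+O_*(n^{-1/2})\big),\qquad h_j=O_*(bn^{-1/2})\quad(j>k),$$
*where $\pi$ is a fixed kernel with all moments whose form has infinite strength. Then, for each $\delta\in(0,1/4]$, the function $\mathbf Ee^{itS}$ is negligible uniformly in $n^\delta\le b|t|\le n^{k/2-\delta}$.*

*Proof.* Put $\delta'=\delta/(2k)$. Take the least $l$ for which $\lambda=b|t|\rho^k\ge n^{\delta'}$. Then $\lambda\le Cn^{\delta'}$ and $n^{4\delta'}\le l\le n$. By (8), the variable $tS$ has the form considered in Lemma 5, with
$$q_k=\pm\lambda\pi+O_*(n^{\delta'-1/2}),\qquad q_j=O_*(n^{\delta'-1/2})\quad(j>k).$$
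So that lemma applies with $\delta'$. Outside an event of negligible probability, $\|q_k\mp\lambda\pi\|_2\le1$. Hence $\mathbf E\beta(cq_k)$ is negligible by Lemma 3(c), (d). ∎

We can now verify the claim made about $F_j$ in Section 2. Let $\Pi_{2r}$ have infinite strength. Fix $j$ and a large number $b$, let $|t|$ be large, and put $n_0=\lceil|t|^b\rceil$. Write (6) with $s=j+1$ for $n=4^in_0$, $0\le i\le j$. Solving the resulting Vandermonde system gives
$$|\widehat F_j(t)|\le Cn_0^{j/2}\max_i|\varphi_{4^in_0}(t)|+Cn_0^{-1/2}|t|^{3j+3}.$$
By Lemmas 2 and 6 with $k=2r$, the first term decreases faster than any power of $|t|$. Since $b$ is arbitrary, so does $\widehat F_j$. Its derivatives grow at most polynomially, so by interpolation they too decrease rapidly. Thus $\widehat F_j$ is a Schwartz function.

Let $\kappa$ be an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\Theta(x)=\int_{-\infty}^x\kappa$. Esseen's smoothing inequality [12, Chap. XVI] gives, for any random variable $Z$ and $0<N\le t_0$,
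$$\sup_x\big|\mathbf P\{Z<x\}-\mathbf E\Theta(N(x-Z))\big|\le C\int_N^{t_0}|\mathbf Ee^{itZ}|\,\frac{dt}t+\frac{CN}{t_0}. \tag{10}$$
If $N$ is a fixed positive power of $n$, then Fourier inversion, (6) and the decay of $\widehat F_j$ give
$$\sup_x\Big|\mathbf E\Theta(N(x-T_n))-\sum_{j<s}n^{-j/2}F_j(x)\Big|\le Cn^{-s/2}N^{3s}. \tag{11}$$

*Proof of the first assertion of Theorem 2.* By Lemmas 2 and 6, $\varphi_n(t)$ is negligible for $n^{k_i/2-r+\delta}\le|t|\le n^{k_i-r-\delta}$. Since $k_{i+1}/2\le k_i-1/2$, these ranges cover $n^\delta\le|t|\le n^{k-r-\delta}$. Apply (10) and (11) with $N=n^\delta$, $t_0=n^{k-r-\delta}$, $s=2(k-r)$ and $\delta$ small. ∎

The remaining assertions involve frequencies at which the characteristic function need not be small. The next lemma will show that such frequencies are rare.

**LEMMA 7.** *Let $S$ be a real symmetric function of $X_1,\dots,X_n$ with characteristic function $\varphi$. Let $S^{(l)}$ be obtained from $S$ by replacing $X_{l+1},\dots,X_n$ with independent copies, and put $\psi(l)=\mathbf E\exp(itS-it'S^{(l)})$. Then, for positive integers $L,M$ with $LM\le n$,*
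$$|\varphi(t)\varphi(t')|\le2^L\max_{1\le j\le L}|\psi(jM)|+2^L(LM/n)^L.$$

*Proof.* Let $b_k$ be the inner product of the Hoeffding components of order $k$ of $e^{itS}$ and $e^{it'S}$. Then $\sum|b_k|\le1$. By symmetry and orthogonality,
$$\psi(l)=\sum_kb_k\binom lk\Big/\binom nk,\qquad\psi(0)=\varphi(t)\overline{\varphi(t')}.$$
In the difference $\sum_{j=0}^L(-1)^j\binom Lj\psi(jM)$ the terms with $k<L$ cancel, since they are polynomials in $l$ of degree less than $L$. For $k\ge L$ and $l\le LM$ we have $\binom lk/\binom nk\le(LM/n)^L$. So the difference is at most $2^L(LM/n)^L$ in modulus. ∎

*Proof of the second assertion of Theorem 2.* Let $r=m$. For $0<\tau=|t-t'|\le n^m$ put $u=\min(\tau,n^m/\tau)$. We claim that
$$|\varphi_n(t)\varphi_n(t')|\le Cu^{-8}. \tag{12}$$
We may assume that $u$ is large. Let $M$ be the least integer with $\tau(M/n)^m\ge u^{1/(4m)}$. Then $M\ge u^{1/m}$ and $M/n\le2u^{-3/(4m)}$.

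For $l\ge2mM$, estimate $\psi(l)$ by conditioning on everything except $2m$ blocks of $M$ shared observations. Lemma 4 applies with $q=(2m)!\,(t-t')n^{-m}h_{2m}$ and gives
$$|\psi(l)|^{2^{2m}}\le\beta\big(cu^{1/(4m)}\pi_{2m}\big)+C_pM^{1-p/4}.$$
By Lemma 3(d), and since $p$ is arbitrary, $\psi(l)=O(u^{-N})$ for every $N$. Lemma 7, with step $2mM$ and large $L$, now proves (12).

For $0<\sigma<1$ let $E_\sigma=\{t\in[0,n^m]:|\varphi_n(t)|>\sigma\}$. By (12), the distance between two points of $E_\sigma$ is at most $w$ or at least $n^m/w$, where $w=C\sigma^{-1/4}\geq1$. Hence $E_\sigma$ has measure at most $3w^2$. Since $0\in E_\sigma$, every $t\in E_\sigma$ with $t\ge n^{m/2}$ satisfies $t\ge n^m/w$. Therefore
$$\int_{n^{m/2}}^{n^m}|\varphi_n(t)|\frac{dt}t\le3n^{-m}\int_0^1w^3\,d\sigma\le Cn^{-m}.$$

Now apply Esseen's inequality, with cutoff $n^m$, to $\mathbf P\{T_n<x\}$ and $\sum_{j\le2m}n^{-j/2}F_j(x)$. Use (6) with $s=2m+1$ for $|t|\le n^\delta$, where $\delta$ is small, and Lemma 6 for $n^\delta\le|t|\le n^{m/2}$. The total error is $O(n^{-m})$, and so is the term with $j=2m$. ∎

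We turn to Theorem 1. If $\Pi_3$ has infinite strength, it follows from Theorem 2 with $k_0=2$, $k_1=3$. In the remaining case the cubic form has a rigid structure.

**LEMMA 8.** *Let $r=1$, let $V$ have infinite rank, and suppose that $\Pi_3$ does not have infinite strength.*

(a) *The form $\Pi_3$ vanishes on a closed subspace $K_0\subset K$ of finite codimension.*

(b) *There are a finite-dimensional space $\mathcal S$ of bilinear forms on $K_0$ containing $Q=\pi_2|_{K_0}$, and a linear functional $\Lambda$ on $\mathcal S$ with $\Lambda(Q)=1$, such that*
$$s_d(B)\ge c_d|\Lambda(B)|\qquad(B\in\mathcal S,\ d\ge1) \tag{13}$$
*with $c_d>0$. Moreover, there is $v\in K$ having all moments such that the symmetric kernel $\pi_3'$ of $\Pi_3-\langle v,\cdot\rangle\Pi_2$ satisfies $\pi_3'(x,\cdot,\cdot)|_{K_0}\in\ker\Lambda$ for almost all $x$.*

*Proof.* (a) Let $E_N$ be increasing finite-dimensional subspaces with dense union. In a product of two forms of positive degree and total degree three, one factor is linear. So there is a fixed $s$ such that, for large $N$, $\Pi_3$ vanishes on the orthogonal complement in $E_N$ of some orthonormal vectors $v_1^N,\dots,v_s^N\in E_N$.

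Along a subsequence, $v_i^N\to v_i$ weakly. Let $K_0=\{v_1,\dots,v_s\}^\perp$. If $u\in K_0$ and $u_N$ is its projection on $E_N$, then $u_N-\sum_i\langle u,v_i^N\rangle v_i^N\to u$ in norm. Hence $\Pi_3(u)=0$.

(b) The linear map $\Gamma y=\pi_3[y,\cdot,\cdot]|_{K_0}$ vanishes on $K_0$, so $\mathcal S=\Gamma K+\mathbb RQ$ is finite-dimensional. Let $\mathcal S_0$ be its subspace of forms of finite rank. These ranks are bounded by some $d_0$, and $Q\notin\mathcal S_0$. Choose $\Lambda$ vanishing on $\mathcal S_0$ with $\Lambda(Q)=1$.

Let $\mathcal S_1$ be a complement of $\mathcal S_0$ in $\mathcal S$. The continuous function $s_{d+d_0}$ is positive on the unit sphere of $\mathcal S_1$. So for $B=B_0+B_1$ with $B_i\in\mathcal S_i$,
$$s_d(B)\ge s_{d+d_0}(B_1)\ge c\|B_1\|\ge c_d|\Lambda(B)|.$$

Define $v$ by $\langle v,y\rangle=3\Lambda(\Gamma y)$. The functional $\Lambda$ is a finite linear combination of evaluations $B\mapsto B[u,u']$. Hence $|v(x)|\le C\|\pi_3(x,\cdot,\cdot)\|_2$, and $v$ has all moments. Since $v\perp K_0$,
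$$\pi_3'[y,\cdot,\cdot]|_{K_0}=\Gamma y-\tfrac13\langle v,y\rangle Q\in\ker\Lambda\qquad(y\in K).$$
As $\pi_3'$ is canonical, this is equivalent to the last assertion. ∎

With this $v$, put
$$\omega=1-n^{-1/2}I_1(v),\qquad S_x=(T_n-x)\,\omega .$$
The event $\omega\le0$ has negligible probability. Outside it, $T_n<x$ is equivalent to $S_x<0$.

**LEMMA 9.** *Let the conditions of Theorem 1 and Lemma 8 hold. Put $\theta=n^{1/49}$ and $\varphi(t)=\mathbf Ee^{itS_x}$. For each sufficiently small $\delta>0$, uniformly in $x$,*
$$\int_{n^\delta}^{n\theta}|\varphi(t)|\,\frac{dt}t\le Cn^{-1+8\delta}\theta^{-1}.$$

*Proof.* By Lemma 2 and the product rule in its proof, $S_x=\sum_{j\le2m+1}I_j(h_j)$ with new kernels satisfying
$$h_2=\pi_2+O_*(n^{-1/2}),\qquad h_3=n^{-1/2}\pi_3'+O_*(n^{-1}),\qquad h_j=O_*(n^{-1})\quad(j\ge4). \tag{14}$$
Only $h_0$ and $h_1$ depend on $x$, and they enter none of the estimates below. By Lemma 6, the range $n^\delta\le t\le n^{1-\delta}$ makes a negligible contribution. On the remaining range we bound first the height of $|\varphi|$ and then the size of the set where it is appreciable.

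*The height.* Let $n^{1-\delta}\le t\le n\theta$ and $l=\lceil n^{2-2\delta}/t\rceil$. Then $t\rho^2$ is of order $n^{1-2\delta}$. By (8) and (14), Lemma 5 applies to $tS_x$ with $k=3$ and
$$q_3=\lambda\pi_3'+O_*(n^{-2\delta}),\qquad q_j=O_*(n^{-2\delta})\quad(j\ge4),$$
where $\lambda$ is of order $l^{1/2}n^{-2\delta}\ge(n/\theta)^{1/2}n^{-3\delta}$.

The hypothesis of Theorem 1 implies that $\pi_3'\neq0$. So there is a unit vector $e$ with $|q_3[e,e,e]|\ge c\lambda$ outside an event of negligible probability. Lemma 3(b) gives
$$|\varphi(t)|\le C(n/\theta)^{-1/16}n^\delta=C\theta^{-3}n^\delta. \tag{15}$$

*The separation of large values.* We claim that $\varphi(t)\varphi(t')$ is negligible uniformly for
$$0\le t,t'\le n\theta,\qquad\theta^2n^{3\delta}\le\tau=|t-t'|\le n^{1-3\delta}. \tag{16}$$
Put $M=\lceil n^{1+\delta}/\tau\rceil$, so that $M/n\le2n^{-2\delta}$. By Lemma 7, it suffices to show that $\psi(l)$ is negligible when $l$ is a fixed multiple of $M$. For such $l$,
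$$n^\delta\le\tau\rho^2\le Cn^\delta,\qquad l\ge n^{4\delta},\qquad\theta\rho\le Cn^{-\delta}.$$

Apply (8) and (14) to both terms of $tS_x-t'S_x^{(l)}$. Let $Z=n^{-1/2}\sum_{i>l}\pi_3'(X_i,\cdot,\cdot)$, and let $Z'$ be the same sum formed from the independent copies. Since $\rho^2(\tau n^{-1/2}+\theta)\le Cn^{-\delta}$, the kernels in the shared observations are
$$q_2=\rho^2\big[(t-t')\pi_2+3n^{-1/2}(tZ-t'Z')\big]+O_*(n^{-\delta}),\qquad q_j=O_*(n^{-\delta})\quad(j\ge3).$$
In particular,
$$q_2=O_*(n^\delta+l^{1/2}\theta\rho)=O_*(l^{1/2}n^{-\delta}),$$
so Lemma 5 applies with $k=2$.

By Lemma 8, the restrictions of $Z$ and $Z'$ to $K_0$ lie in $\ker\Lambda$. Thus the main term of $q_2$, restricted to $K_0$, belongs to $\mathcal S$, and $\Lambda$ takes the value $\rho^2(t-t')$ on it. By (13), its $d$th singular value is at least $c_dn^\delta$ for every $d$. Lemma 3(a)–(c) shows that $\mathbf E\beta(cq_2)$ is negligible, which proves the claim.

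Let $E$ be the set of $t\in[n^{1-\delta},n\theta]$ with $|\varphi(t)|\ge n^{-2}$. For large $n$, no two of its points satisfy (16). So $E$ meets each interval of length $n^{1-3\delta}$ in a set of diameter at most $\theta^2n^{3\delta}$, and
$$\int_E\frac{dt}t\le C\theta^2n^{6\delta-1}\log n.$$
Multiply this by (15). The complement of $E$ contributes at most $Cn^{-2}\log n$. ∎

*Proof of Theorem 1.* We may assume that Lemma 9 applies. Fix a small $\delta$ with $8\delta<1/49-1/50$. Put $N=n^\delta$ and
$$J(x)=\mathbf E\Theta\big(N\omega(x-T_n)\big).$$
Apply (10) to $Z=S_x$ at the point $0$, with $t_0=n\theta$. Lemma 9 gives
$$\sup_x|\mathbf P\{T_n<x\}-J(x)|\le Cn^{-51/50}. \tag{17}$$

For every $L\ge1$ we have $|J^{(L)}|\le C_LN^L$. All moments of $\kappa$ of positive order vanish. By Taylor's formula, convolution with $N^2\kappa(N^2\,\cdot)$ therefore changes $J$ by at most $C_LN^{-L}$, which is negligible. Convolving the difference in (17) with this kernel, and using (17) once more, we obtain
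$$\sup_x\big|\mathbf P\{T_n<x\}-\mathbf E\Theta(N^2(x-T_n))\big|\le Cn^{-51/50}.$$
It remains to apply (11) with $s=3$ and $N^2$ in place of $N$. Its error is $O(n^{-3/2+18\delta})$. ∎

## 4. The sample covariance operator and examples

Below, $x\circ y$ denotes the coordinatewise product and $e_i$ the standard basis vectors.

*Proof of Corollary 2.* We may assume that $\mathbf EX_1=0$. The kernel is $\Phi(x,y)=\frac12(x-y)\otimes(x-y)-\Sigma$. Put $A_u=\mathbf Eu(X_1)X_1\otimes X_1$ and $b_u=\mathbf Eu(X_1)X_1$. Then (3) gives
$$\Pi_2(u)=\|A_u\|^2,\qquad\Pi_3(u)=-2(A_ub_u,b_u).$$
For every $D$, the support of $P$ contains linearly independent points $x_1,\dots,x_D$. The tensors $x_i\otimes x_i$ are then linearly independent, so $V$ has infinite rank. By Theorem 2, it remains to show that $\Pi_3$ has infinite strength.

Suppose that it does not. Let $K_0$ be as in Lemma 8(a), and put $s=1+\operatorname{codim}K_0$. Take $u=\sum c_i\mathbf 1_{B_i}/P(B_i)$, where $\sum c_i=0$ and the $B_i$ are balls shrinking to $x_i$. Let $G$ be the Gram matrix of the $x_i$. By compactness of the Grassmannian, the limiting cubic $\sum_ic_i(Gc)_i^2$ vanishes on a subspace of $\mathbb R^D$ of codimension at most $s$.

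Put $y=Gc$ and $\Gamma=G^{-1}$, and polarize. We find vectors $w_i\in\mathbb R^s$ such that
$$(\Gamma y,y'\circ y'')+(\Gamma y',y\circ y'')+(\Gamma y'',y\circ y')=0 \tag{18}$$
for all $y,y',y''$ in the subspace $\mathcal N=\{y:\sum y_iw_i=0\}$.

Choose successively three disjoint sets of indices $J_1,J_2,J_3$, each indexing a basis of the span of the $w_i$ not yet used. Let $I$ be the set of remaining indices, so that $|I|\ge D-3s$. For $i\in I$ and $\alpha=1,2,3$ there is a vector $f_i^\alpha=e_i+z_i^\alpha\in\mathcal N$ with $z_i^\alpha$ supported on $J_\alpha$. For $\alpha\neq\alpha'$ we have $f_i^\alpha\circ f_j^{\alpha'}=\delta_{ij}e_i$.

Substitute in (18) three such vectors with different upper indices and with lower indices $j,i,i$. For $j\neq i$ this gives $(\Gamma f_j^\alpha)_i=0$, and for $j=i$ it gives $\sum_\alpha(\Gamma f_i^\alpha)_i=0$. Hence
$$3\Gamma_{ij}=-\sum_\alpha(\Gamma z_j^\alpha)_i\qquad(i,j\in I).$$
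The matrix on the left is positive definite, and the one on the right has rank at most $3s$. So $D\le6s$, which is false for large $D$. ∎

In Examples 1–4, $a=0$ and $X$ takes each of the values $\pm e_i\in\ell^2$, $i\ge1$, with probability $2^{-i-1}$.

**Example 1 (known mean).** Let $N_i$ be the number of observations equal to $\pm e_i$. Then
$$n^2\Big\|n^{-1}\sum_jX_j\otimes X_j-\Sigma\Big\|^2=\sum_iN_i^2-2n\sum_i2^{-i}N_i+n^2/3.$$
If $n=2^k$, then with probability at least $1/2$ all $N_i$ with $i>k+1$ vanish, and the right side lies in $\mathbb Z+n^2/3$. After division by $n$ these variables are tight, so their laws have atoms of size at least $c/n$. Thus Corollary 2 fails when the true mean is used.

**Example 2 (the exponent $2m-r$).** Take $g_j(x_1,\dots,x_j)=x_1\circ\dots\circ x_j$ for $r\le j\le m$. Then $\Pi_k(u)$ is a positive multiple of $\sum_ib_i^k$, where $b=\mathbf Eu(X)X$ can be any finitely supported sequence.

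A form in $D$ variables with no nonzero complex singular point has strength at least $D/2$, because a common zero of all the factors is singular. So every $\Pi_k$ has infinite strength.

On the other hand, $\binom nmU_n$ has integer coordinates. The tight sequence $T_n$ therefore takes values in lattices with step of order $n^{r-2m}$, and its law has an atom of size at least $cn^{r-2m}$. No continuous function approximates its distribution function to a better order.

**Example 3 (the cubic condition).** Take $m=2$, $H=\ell^2\oplus\ell^2$, $g_1(x)=(x,0)$ and $g_2(x,y)=(0,b\,x\circ y)$ with a small constant $b>0$. Then $\Pi_2$ and $\Pi_4$ have infinite strength, while $\Pi_3=0$.

Here $nT_n$ is an integer plus a nonnegative variable with mean at most $Cb^2$. So it lies within $0.1$ of an integer with probability at least $0.9$. If $R_{n,3}(0)=o(1/n)$, the probability of this event together with $T_n\le A$ would be at most $0.2+o(1)$ for each $A$. For large $A$ this is a contradiction.

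**Example 4 (the gain in Theorem 1).** Let the observation be $(\sigma,X)$, where $\sigma$ is an independent random sign. Take $m=2$, $H=\mathbb R\oplus\ell^2$, $g_1=(\sigma,X)$ and $g_2=(\sigma\sigma',0)$. Then $\Pi_3(u)=4(\mathbf Eu\sigma)^3$, and Theorem 1 applies. With $\zeta=\sigma_1+\dots+\sigma_n$,
$$\varphi_n(2\pi n)=\mathbf E\exp\Big\{2\pi i\Big(\frac{4(\zeta^3-\zeta)}{n-1}+\frac{(\zeta^2-n)^2}{(n-1)^2}\Big)\Big\}.$$
For even $n$, the local limit theorem and Poisson summation turn this into
$$\sum_{k\in\mathbb Z}\int w_n(z)\exp\Big\{2\pi i\sqrt n\Big(\frac{32n}{n-1}z^3-kz\Big)\Big\}dz+O(n^{-1/2}),$$
where the $w_n$ are bounded in the Schwartz space and $|w_n(0)|$ is a positive constant. By stationary phase, the term $k=0$ has exact order $n^{-1/6}$, and the other terms add up to $O(n^{-1/4})$.

If $R_{n,3}(0)=O(n^{-\alpha})$, integration by parts and the negligibility of the tails beyond $n^\varepsilon$ give $\varphi_n(2\pi n)=O(n^{1-\alpha+\varepsilon})$. Hence $\alpha\le7/6$.

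**Generic kernels.** Let $K$ and $H$ be infinite-dimensional. Consider the Fréchet space of symmetric kernels satisfying (1) with $g_1=\dots=g_{r-1}=0$. Choose bounded orthonormal $u_i\in K$ and orthonormal $e_i\in H$.

The discriminant of the restriction of $\Pi_k$ to the span of $u_1,\dots,u_D$ is a continuous polynomial function of the kernel. It is nonzero when $g_j=\sum_{i\le D}e_i\,u_i^{\otimes j}$ for $r\le j\le m$, so it is nonzero on a dense open set. By Baire's theorem and the bound on strength in Example 2, all the forms $\Pi_k$ have infinite strength on a dense $G_\delta$ set of kernels.
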